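# Extending a cone-convex constraint after facial reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the constraint $g(x)\in -S$, $x\in\Omega$, where $S$ is a closed pointed convex cone with interior in a finite dimensional space, and $g$ is finite and $S$-convex on the convex set $\Omega$. On the feasible set $A$, the map $g$ is convex with respect to a face of $S$, the minimal cone. We ask when $g$ can be redefined off $A$ so that this convexity persists. Fix a face $F$ and consider all feasible programs with minimal cone $F$. The functions $\lambda g|_A$, $\lambda\in F^+$, always extend convexly to $\Omega$ exactly when $F$ is nice. The map $g|_A$ always extends $F$-convexly to the convex hull of $A$ and any one point of $\Omega$ exactly when $F$ is amenable. It always extends $F$-convexly to $\Omega$ exactly when $F$ is projectionally exposed. The last equivalence also holds for continuous maps on compact sets, in Hilbert space and, if $S$ is semialgebraic, in finite dimensions.

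*Mathematics subject classification:* 90C25, 52A41.

## 1. Introduction

Borwein and Wolkowicz (1981a), referred to below as BW, base facial reduction on two lemmas about the minimal cone $S^f$. Their Lemma 3.2 gives a feasible point at which $g$ lies in $-\operatorname{ri}S^f$. They show that the minimal exposed cone may always replace $S^f$ in this lemma exactly when $S$ is facially exposed.

We examine the other result, their Lemma 3.1, which says that $g$ is $S^f$-convex on the feasible set. The original constraint was convex on all of $\Omega$. Can $g$ be changed at infeasible points so that the reduced constraint is too?

This question has three natural forms. We show that their answers are the three standard strengthenings of facial exposedness: niceness, amenability and projectional exposure. Section two fixes notation. Section three treats the extension of one Lagrangian at a time (Theorem 3.1) and extension to one point at a time (Theorem 3.2). Section four treats extension to all of $\Omega$ (Theorems 4.1 and 4.2). Earlier work is discussed in Remarks 3.1, 3.2 and 4.1.

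## 2. Preliminaries

The program under study is
$$
\text{(P)}\qquad \inf\{p(x):\ g(x)\in -S,\ x\in\Omega\}.
$$
Here $\Omega$ is a convex subset of a real locally convex space $X$. Throughout, $S$ is a closed pointed convex cone with interior in a Euclidean space $Y$. We write $y\le_S y'$ for $y'-y\in S$, and $S^+$ for the dual cone. The map $g:\Omega\to Y$ is $S$-convex, that is
$$
g((1-t)x+tx')\le_S(1-t)g(x)+tg(x')\qquad(x,x'\in\Omega,\ 0\le t\le1).
$$
Equivalently, $\mu g$ is convex for each $\mu\in S^+$. Continuity is assumed only where stated, and the objective $p$ plays no part.

The feasible set $A=\Omega\cap g^{-1}(-S)$ is supposed non-empty. The *minimal cone* $S^f$ is the smallest face of $S$ containing $-g(A)$.

Let $F$ be a face of $S$ and put $E=F-F$. Then $E\cap S=F$ (BW, Proposition 3.1), so $g$ is $F$-convex on any convex set which it maps into $E$.

**DEFINITION 2.1.** An *$F$-program* is a program (P) with $S^f=F$. An *extension* of its constraint to a convex set $U\supset A$ is an $F$-convex map $h:U\to E$ with $h=g$ on $A$.

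**DEFINITION 2.2.** The face $F$ is

(a) *nice* if $F^+=S^++F^\perp$;

(b) *amenable* if, for some $\kappa$, $\operatorname{dist}(e,F)\le\kappa\operatorname{dist}(e,S)$ for all $e\in E$;

(c) *projectionally exposed* if $P(S)=F$ for some linear map $P=P^2$ on $Y$.

The faces $\{0\}$ and $S$ have all three properties, and the choices $h=0$ and $h=g$ prove our theorems for them. We exclude these two faces from now on.

Fix $u\in\operatorname{ri}F$ and $v\in\operatorname{int}S$, scaled so that
$$
e\le_F|e|u\quad(e\in E),\qquad y\le_S|y|v\quad(y\in Y).\tag{2.1}
$$
Put
$$
\Lambda=\{\lambda\in E^*:\ \lambda\ge0\text{ on }F,\ \lambda u=1\}.
$$
This compact convex set lies in the unit ball of $E^*$ and spans $E^*$. A map $h$ into $E$ is $F$-convex exactly when $\lambda h$ is convex for all $\lambda\in\Lambda$. We write $t_+=\max\{t,0\}$.

We need one standard fact about subgradients; see Zowe (1974).

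**PROPOSITION 2.1.** *Let $H$ be an $F$-convex map from a convex subset of $\mathbb R^n$ into $E$, and let $x_0$ be interior to its domain. There is an affine map $T:\mathbb R^n\to E$ with $T\le_F H$ and $T(x_0)=H(x_0)$. If the restriction of $H$ to an affine subspace through $x_0$ is differentiable at $x_0$, then on that subspace $T$ is its tangent map.*

**PROOF.** Since $\Lambda$ spans $E^*$, the map $H$ is Lipschitz near $x_0$, and so differentiable almost everywhere there. Its tangent maps are minorants. Let $T$ be a cluster point of tangent maps at points tending to $x_0$. The last assertion holds because each $\lambda(H-T)$ has a minimum at $x_0$. ∎

## 3. Nice and amenable faces

For $\lambda\in\Lambda$ define
$$
\nu(\lambda)=\sup\{\lambda e:\ e\in E,\ e\le_S v\}\in[0,+\infty].
$$
Part (a) of the next proposition is a case of the Bauer–Namioka theorem; see Namioka (1957).

**PROPOSITION 3.1.** (a) *A functional $\lambda\in\Lambda$ is the restriction of some $\mu\in S^+$ if and only if $\nu(\lambda)<\infty$. One may then take $|\mu|\le\nu(\lambda)$. Thus $F$ is nice exactly when $\nu$ is finite on $\Lambda$.*

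(b) *$F$ is amenable exactly when $\nu$ is bounded on $\Lambda$.*

**PROOF.** (a) If $\mu$ exists then $\nu(\lambda)\le\mu v$. Conversely, $q(y)=\inf\{t\ge0:y\le_S tv\}$ is sublinear, vanishes on $-S$, and satisfies $q(y)\le|y|$. Since $\lambda\le\nu(\lambda)q$ on $E$, the Hahn–Banach theorem gives $\mu$.

(b) If $F$ is amenable and $e\in E$, $e\le_S v$, then $\lambda e\le\operatorname{dist}(-e,F)\le\kappa|v|$. Conversely, suppose $\nu\le M$. If $e\in E$ and $\delta>\operatorname{dist}(e,S)$, then $-e/\delta\le_S v$. Hence $e+\delta Mu\in F$, and $\operatorname{dist}(e,F)\le M|u|\delta$. ∎

**PROPOSITION 3.2.** *Let $\lambda$ be an extreme point of $\Lambda$, and let $e\in E$ satisfy $\lambda e\ge0$. There is $b\in F$ with $e+b\in F$ and $\lambda b\le1$.*

**PROOF.** The function $q(x)=\inf\{\lambda b:b\in F,\ x\le_F b\}$ is finite and sublinear on $E$. Choose a linear $\mu\le q$ with $\mu(-e)=q(-e)$. Then $0\le\mu\le\lambda$ on $F$, so $\mu$ is a non-negative multiple of $\lambda$. Thus $q(-e)\le0$. ∎

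The following construction gives both converses in this section.

**LEMMA 3.1.** *Let $\mathcal E$ be a set of extreme points of $\Lambda$ with $\sup_{\mathcal E}\nu=\infty$. There are an $F$-program with $\Omega=X=\mathbb R^2$, a point $w$, and a sequence $(\lambda_k)$ in $\mathcal E$ with the following property. Any real convex function on $\operatorname{conv}(A\cup\{w\})$ which equals $\lambda_kg$ on $A$ is at least $k$ at $w$.*

**PROOF.** Choose inductively $\lambda_k\in\mathcal E$, $e_k\in E$ and $b_k\in F$ such that $e_k\le_S v$, $a_k:=e_k+b_k\in F$, $\lambda_kb_k\le1$ and
$$
\lambda_k\Big(-u+\sum_{i\le k}2^{-i}\big(\tfrac12e_i-(i+\tfrac12)b_i\big)\Big)\ge k.\tag{3.1}
$$
This is possible by Proposition 3.2, since $\lambda_ke_k$ can be made as large as we please. Define
$$
\gamma_k(s,t)=\Big(\frac{s}{2k}-|t|\Big)_+a_k+(s+|t|)_+b_k+2t_+v .
$$

We claim that $\gamma_k$ is $S$-convex on $\mathbb R^2$. Call the three scalar coefficients $\alpha,\beta,\delta$, in order. The functions $\beta$ and $\delta$ are convex, and so are
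$$
\alpha+\beta=\max\Big\{0,\ s+|t|,\ s+\frac{s}{2k}\Big\},\qquad
\alpha+\delta=t+\max\Big\{\frac{s}{2k},\ |t|\Big\}.
$$
For $\mu\in S^+$ we have $0\le\mu a_k\le\mu b_k+\mu v$. So $\mu a_k=p_1+p_2$ with $0\le p_1\le\mu b_k$ and $0\le p_2\le\mu v$. Then
$$
\mu\gamma_k=p_1(\alpha+\beta)+p_2(\alpha+\delta)+(\mu b_k-p_1)\beta+(\mu v-p_2)\delta
$$
is convex, as claimed.

Put $c_k=a_k/(2k)+b_k$. Choose a decreasing sequence $\rho_k\in(0,1]$ with $\rho_k|c_k|\le1$, and set
$$
g(s,t)=-u+\sum_{k\ge1}2^{-k}\big[\gamma_k(\rho_ks-k,t)-\rho_ks\,c_k\big].\tag{3.2}
$$
When $|s|+|t|\le k$ we have $\gamma_k(\rho_ks-k,t)=2t_+v$. So the series converges locally uniformly, and $g$ is $S$-convex.

Now $g(s,t)\in E+2t_+v$, and $E$ misses $\operatorname{int}S$. Hence feasible points have $t\le0$, and $g(A)\subset-F$. On the half-strip $s\ge0$, $-1\le t\le0$, each bracket in (3.2) lies in $-F$, so $g\le_F-u$. The half-strip is therefore feasible, and $S^f=F$.

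Suppose $k/\rho_k<s<(k+1)/\rho_{k+1}$ and $t<0$ is close to zero. The $i$th bracket equals $te_i-ic_i$ for $i\le k$, and $-\rho_isc_i$ for $i>k$. Thus on a non-empty open subset of $A$, the map $g$ equals the affine map
$$
T_k(s,t)=-u+\sum_{i\le k}2^{-i}(te_i-ic_i)-s\sum_{i>k}2^{-i}\rho_ic_i .
$$
A convex function which equals $\lambda_kT_k$ on an open set dominates $\lambda_kT_k$ throughout its domain. At $w=(0,1)$, the value $\lambda_kT_k(w)$ is the left side of (3.1). ∎

**THEOREM 3.1.** *The following are equivalent.*

(i) *$F$ is nice.*

(ii) *For every $F$-program and every $\lambda\in F^+$, the function $\lambda g|_A$ extends to a real convex function on $\Omega$.*

(iii) *Statement* (ii) *holds for programs with $\Omega=X=\mathbb R^2$.*

**PROOF.** If $F$ is nice, take $\mu\in S^+$ equal to $\lambda$ on $E$ and use $\mu g$. So (i) implies (ii), which implies (iii).

If $F$ is not nice, the convex function $\nu$ is infinite somewhere on $\Lambda$. Each point of $\Lambda$ is a finite convex combination of extreme points, so $\nu(\lambda)=\infty$ for some extreme $\lambda$. Lemma 3.1 with $\mathcal E=\{\lambda\}$ shows that (iii) fails. ∎

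**REMARK 3.1.** BW, in their Remark 3.1, trace the error in Massam (1979) to an assumption that hyperplanes supporting an exposed face can be made to support $S$. Their counterexample is a two dimensional exposed face of a cone in $\mathbb R^3$ which is not nice. By Theorem 3.1, this face is the minimal cone of a program in two variables, with $g$ finite everywhere, for which some $\lambda g|_A$ with $\lambda\in(S^f)^+$ has no finite convex extension to the plane.

For one part of the next theorem we need a tool with classical ingredients. The Steiner point of a non-empty compact convex set $K\subset\mathbb R^n$ is $n\int\omega\max_{c\in K}\langle\omega,c\rangle\,d\omega$, where $d\omega$ is normalized measure on the unit sphere. It lies in $K$; see Schneider (2014). Applying it to the part of a convex set within twice the distance from a given point is a device from Aubin and Frankowska (1990, Chapter 9).

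**LEMMA 3.2.** *Let $C\subset\mathbb R^n$ be non-empty, closed and convex, and let $d=\operatorname{dist}(\cdot,C)$. There are maps $r:\mathbb R^n\to C$ and $\psi:\mathbb R^n\to\mathbb R$ with $|r(x)-x|\le2d(x)$ and $0\le\psi\le8nd$, such that*
$$
x\mapsto\langle\xi,r(x)-x\rangle+\psi(x)
$$
*is convex and $8n$-Lipschitz whenever $|\xi|\le1$.*

**PROOF.** For $|\omega|=1$ and $t\ge d(x)$ put
$$
\Phi_\omega(x,t)=3t-\max\{\langle\omega,c-x\rangle:\ c\in C,\ |c-x|\le t\}.
$$
This is jointly convex and lies between $2t$ and $4t$. For $t\ge2d(x)$ we have $\Phi_\omega(x,t)\ge\Phi_\omega(x,d(x))$, so $\Phi_\omega(x,\cdot)$ is non-decreasing on $[2d(x),\infty)$. As $d$ is convex, $\varphi_\omega(x)=\Phi_\omega(x,2d(x))$ is convex. It satisfies $0\le\varphi_\omega\le8d$ on $\mathbb R^n$, and is therefore $8$-Lipschitz.

Let $r(x)$ be the Steiner point of $\{c\in C:|c-x|\le2d(x)\}$, so that $r(x)=x-n\int\omega\varphi_\omega(x)\,d\omega$. Let $\psi=n\int\varphi_\omega\,d\omega$. The function in the statement equals $n\int(1-\langle\xi,\omega\rangle)\varphi_\omega\,d\omega$, and the weight $1-\langle\xi,\omega\rangle$ is non-negative with integral one. ∎

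**THEOREM 3.2.** *The following are equivalent.*

(i) *$F$ is amenable.*

(ii) *For every $F$-program and every $w\in\Omega$, the constraint has an extension to $\operatorname{conv}(A\cup\{w\})$.*

(iii) *For every $n$, every $F$-program in which $g$ is finite and $S$-convex on all of $X=\mathbb R^n$, and every bounded $W\subset X$, the constraint has an extension to $\operatorname{conv}(A\cup W)$.*

**PROOF.** If $F$ is not amenable, then $\nu$ is unbounded on the extreme points of $\Lambda$. For the program of Lemma 3.1, an extension would satisfy $|h(w)|\ge\lambda_kh(w)\ge k$ for all $k$. So (ii) and (iii) both fail.

Suppose now that $F$ is amenable. There is $M$ such that each $\lambda\in\Lambda$ is the restriction of some $\mu_\lambda\in S^+$ with $|\mu_\lambda|\le M$.

To prove (ii), assume $w\notin A$ and put $c=M|g(w)|u$, so that $\mu_\lambda g(w)\le\lambda c$. Let $x\ne w$ lie in $\operatorname{conv}(A\cup\{w\})$. The numbers $t\in[0,1)$ for which $a_t=(x-tw)/(1-t)$ lies in $A$ form a non-empty interval $I$. Put
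$$
q(t)=(1-t)g(a_t)+tc\qquad(t\in I).
$$
For $t<t'$ we have $(1-t)a_t=(1-t')a_{t'}+(t'-t)w$. Convexity of $\mu_\lambda g$ then gives $\lambda q(t)\le\lambda q(t')$. Also $\lambda q$ is a real convex function on a bounded interval, so it is bounded below.

Since $\Lambda$ spans $E^*$, the vectors $q(t)$ converge along any non-increasing sequence in $I$ tending to $\inf I$. Take the constant sequence if $\inf I\in I$, and call the limit $h(x)$. Put $h(w)=c$. For every $\lambda\in\Lambda$,
$$
\lambda h(x)=\inf\{(1-t)\lambda g(a)+t\lambda c:\ x=(1-t)a+tw,\ a\in A,\ 0\le t\le1\}.
$$
The right side is convex in $x$. For $x\in A$ we have $0\in I$, so $h(x)=g(x)$. This proves (ii).

To prove (iii), translate and rescale so that $0\in A$ and $W$ lies in the ball $B$ of radius $\frac14$ about $0$. On $U=\operatorname{conv}(A\cup W)$ define
$$
\tau(x)=\inf\{t\in[0,1]:\ x\in(1-t)A+tB\}.
$$
This function is convex and vanishes on $A$. Let $C\subset\mathbb R^{n+1}$ be the closed cone generated by $A\times\{1\}$. The point $\zeta(x)=(x,1-\tau(x))$ is within $\tau(x)/4$ of $C$.

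Apply Lemma 3.2 to $C$, put $K=8(n+1)$, and write
$$
r(\zeta(x))=(m(x),\sigma(x)),\qquad \chi(x)=\psi(\zeta(x))+K\tau(x).
$$
Then $\sigma\le1-\tau/2$ and $0\le\chi\le2K\tau$. If $\Theta$ is convex and $K$-Lipschitz, then $\Theta(x,1-t)+Kt$ is jointly convex and non-decreasing in $t$. It stays convex when $\tau(x)$ is substituted for $t$. Hence
$$
\langle\xi,m\rangle+\chi\quad\text{is convex on }U\text{ whenever }|\xi|\le1.\tag{3.3}
$$

Put $s=\chi/(4K)\le\tau/2$. Since $(0,1)\in C$ and $\sigma\le 1-s$, we have $(m,1-s)\in C$. So $m/(1-s)$ lies in the closure of $A$, which the continuous map $g$ sends into $E$. Define
$$
h=(1-s)\,g\Big(\frac{m}{1-s}\Big)+sM'u,\qquad M'=M\max_{|x|\le4K}|g(x)|.
$$
Then $h=g$ on $A$. The convex function $\mu_\lambda g$ is the supremum of its affine minorants $\alpha+\langle\xi,\cdot\rangle$, and each of these satisfies $\alpha+4K|\xi|\le M'$. Therefore
$$
\lambda h=\sup_{(\alpha,\xi)}\Big[\alpha+\langle\xi,m\rangle+\frac{M'-\alpha}{4K}\chi\Big]
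$$
is convex, by (3.3). ∎

**REMARK 3.2.** Lourenço (2021) introduced amenability to obtain error bounds for linear conic systems. Lourenço, Roshchina and Saunderson (2022) characterize it by subtransversality. Theorem 3.2 characterizes it through the nonlinear programs of BW. For the extension of real convex functions see Veselý and Zajíček (2010) and Yan (2014). The usual scalar formulas take suprema or infima, which need not exist in the order given by $F$.

## 4. Projectionally exposed faces

Let $Q$ be the orthogonal projection of $Y$ onto $E^\perp$, and put
$$
J=S^+\cap E^\perp,\qquad L=J^\perp,\qquad B=\{y\in L:\ y\le_S v\}.
$$
Then $J\ne\{0\}$, $E\subset L$ and $Q(L)\subset L$. For an $F$-program, $L$ is the subspace $(g(A)+S)^{+\perp}$ which cuts out the minimal exposed cone in BW, Proposition 3.3. By a *projection of $L$* we mean a linear map $L\to E$ fixing $E$ pointwise.

**PROPOSITION 4.1.** *For each $c>0$ there is $K_c>0$ such that*
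$$
y\le_S c|Qy|v+K_c|y|u\qquad(y\in L).\tag{4.1}
$$

**PROOF.** For $y\in L$, the line $cv-y+\mathbb Ru$ meets $\operatorname{int}S$. Otherwise some non-zero $\mu\in S^+$ is non-positive on this line. Then $\mu u=0$, so $\mu\in J$ and $\mu y=0$. This gives $\mu v\le0$, which is false.

Apply this to the vertices of a polytope in $L$ containing the unit ball of $L$. We obtain $K$ with $y\le_S c|y|v+K|y|u$ on $L$. Use this inequality for $Qy$, and (2.1) for $y-Qy$. ∎

Put $m=1+\dim E\,(\dim L-\dim E)$.

**DEFINITION 4.1.** Points $y_1,\dots,y_m\in B$ form an *obstruction of level $M$* if no projection $P$ of $L$ satisfies $Py_j\le_F Mu$ for all $j$.

**LEMMA 4.1.** *If $F$ is not projectionally exposed, there are obstructions of every level $M>0$.*

**PROOF.** Suppose there is none of level $M$. The projections of $L$ form an affine space of dimension $m-1$, and any $m$ of the closed convex sets $\{P:Py\le_F Mu\}$, $y\in B$, meet. The sets given by an orthonormal basis of $L$ and its negatives have bounded intersection. By Helly's theorem, a single $P$ satisfies $Py\le_F Mu$ for all $y\in B$.

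Let $\Pi$ be the orthogonal projection onto $L$. Choose $\phi\in\operatorname{ri}J$, scaled so that $\phi+z\in J$ whenever $z\in L^\perp$ and $|z|\le1$. For $s\in S$ this gives $|s-\Pi s|\le\phi s$. So $-\Pi s/t\in B$ for all $t>\phi s$, and hence
$$
P\Pi s+M(\phi s)u\in F.
$$
The linear map $y\mapsto P\Pi y+M(\phi y)u$ sends $Y$ into $E$, fixes $E$, and sends $S$ into $F$. Thus $F$ is projectionally exposed. ∎

We next encode an obstruction in a map whose size does not depend on the level. For $x=(t,z,\sigma)\in\mathbb R^m\times L\times\mathbb R$ put $\pi(x)=\sigma+\sum_jt_j$, and let
$$
\Omega_0=\{x:\ t\ge0,\ |z|\le\sigma,\ \pi(x)\le1\}.
$$
Let $w_j=(\mathbf e_j,0,0)$, where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^m$.

**LEMMA 4.2.** *Given $y_1,\dots,y_m\in B$, there is a continuous, positively homogeneous, $S$-convex map $\Gamma$ on $\Omega_0$ such that:*

(a) *$\Gamma(x)\in S$ and $|\Gamma(x)-2(\sum_jt_j)v-\sigma u|\le\sigma$;*

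(b) *$\Gamma(x)-2\sigma u=-u/2$ at some point;*

(c) *if $H:\Omega_0\to E$ is $F$-convex and equals $\Gamma-2\sigma u$ wherever the latter lies in $-F$, then some projection $P$ of $L$ satisfies $Py_j\le_F H(w_j)$ for all $j$.*

**PROOF.** Choose $c>0$ with $c|Qy_j|\le1$ for all $j$. On $L\times\mathbb R^m$ define
$$
G(y,\omega)=y+\sum_j(\omega_j)_+(v-y_j)+\max\Big\{c|Qy|,\ \sum_j\omega_j\Big\}v .
$$
This map is Lipschitz, positively homogeneous and $S$-convex. It satisfies
$$
G(y,\omega)=y\quad(y\in E,\ \omega\le0),\qquad
G\Big(\sum_jt_jy_j,\ t\Big)=2\Big(\sum_jt_j\Big)v\quad(t\ge0).\tag{4.2}
$$
For small $\varepsilon\in(0,1/m)$, introduce new linear coordinates $(y,\omega,\sigma)$ by
$$
\omega_j=t_j-\varepsilon\sigma,\qquad y=\sum_j\omega_jy_j+\varepsilon z,
$$
and set $\Gamma(x)=G(y,\omega)+\sigma u$.

By (4.2) there is $K$, independent of $\varepsilon$, such that on $\Omega_0$
$$
\Big|G(y,\omega)-2\Big(\sum_jt_j\Big)v\Big|\le K\varepsilon\sigma,\qquad
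|y|\le K\Big(\sum_jt_j+\varepsilon\sigma\Big).
$$
If $2\sum_jt_j\ge K\varepsilon\sigma$, then $G(y,\omega)\in S$ by (2.1). Otherwise $|y|\le K(K+1)\varepsilon\sigma$, and for small $\varepsilon$ (4.1) gives
$$
G(y,\omega)\ge_S y+c|Qy|v\ge_S-K_c|y|u\ge_S-\sigma u.
$$
Requiring also $K\varepsilon\le1$, we obtain (a).

For small $\delta>0$, the point $x_0$ with $y=0$, $\omega_j=-\delta$ and $\sigma=\frac12$ is interior to $\Omega_0$. Near $x_0$, on the subspace $\{y\in E\}$, we have
$$
\Gamma-2\sigma u=y-\sigma u\in-F.
$$
This gives (b).

For (c), let $T$ be the affine minorant of $H$ at $x_0$ from Proposition 2.1. It equals $y-\sigma u$ on the whole subspace $\{y\in E\}$. Hence $T(y,\omega,\sigma)=Py-\sigma u$ for a projection $P$ of $L$. The new coordinates of $w_j$ are $(y_j,\mathbf e_j,0)$, so $Py_j=T(w_j)\le_F H(w_j)$. ∎

**THEOREM 4.1.** *The following are equivalent.*

(i) *$F$ is projectionally exposed.*

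(ii) *The constraint of every $F$-program has an extension to $\Omega$.*

(iii) *Statement* (ii) *holds when $X$ is finite dimensional, $\Omega$ is compact and $g$ is bounded.*

(iv) *For every $F$-program with $\Omega$ a compact subset of a separable Hilbert space and $g$ continuous on $\Omega$, the constraint has a continuous extension to $\Omega$.*

**PROOF.** If $P=P^2$ and $P(S)=F$, then $h=Pg$ is an extension, and it is continuous when $g$ is. So (i) implies the other statements. Clearly (ii) implies (iii).

Suppose (i) fails. For each integer $N\ge1$ take an obstruction of level $N$, and let $\Gamma_N$ be the map given by Lemma 4.2.

To refute (iii), choose distinct unit vectors $\eta_N\in\mathbb R^2$ and put
$$
\Omega=\{(x,\eta)\in\Omega_0\times\mathbb R^2:\ |\eta|\le\sigma\},\qquad
\Omega_N=\{(x,\sigma\eta_N):\ x\in\Omega_0\}.
$$
Each $\Omega_N$ is a face of $\Omega$. Two of them meet only where $\sigma=0$, and there all the $\Gamma_N$ agree, by Lemma 4.2(a). Define $\Gamma(x,\eta)=\Gamma_N(x)$ on $\Omega_N$, and $\Gamma=0$ on the rest of $\Omega$.

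This map is bounded and $S$-convex. Indeed, if an interior point of a segment lies in $\Omega_N$, so does the segment. If it lies in no $\Omega_N$, the value there is $0$, while the values at the endpoints lie in $S$.

Let $g=\Gamma-2\sigma u$. At a feasible point, $\Gamma$ and $-g$ are elements of $S$ with sum in $F$, so $-g\in F$. Together with Lemma 4.2(b), this gives $S^f=F$.

Suppose $h$ is an extension to $\Omega$. The $m$ points $(w_j,0)$ belong to every $\Omega_N$. Take $N\ge\max_j|h(w_j,0)|$. Lemma 4.2(c), applied to $h$ on $\Omega_N$, contradicts the choice of the $N$th obstruction.

To refute (iv), let $X$ be the $\ell_2$-sum of countably many copies of $\mathbb R^m\times L\times\mathbb R$, and put
$$
\Omega=\Big\{(x_N):\ x_N\in\Omega_0,\ \sum_N\sqrt N\,\pi(x_N)\le1\Big\},\qquad
g=\sum_N\big(\Gamma_N(x_N)-2\sigma_Nu\big).
$$
Both $|x_N|$ and the norm of the $N$th term of $g$ are at most a fixed multiple of $\pi(x_N)$. Also $\sum_{N\ge n}\pi(x_N)\le n^{-1/2}$ on $\Omega$. So $\Omega$ is compact and $g$ is continuous. As before, $g$ is $S$-convex and $S^f=F$.

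A continuous extension satisfies $h\le_F Mu$ for some $M>0$. Let $\iota_N$ embed the $N$th summand, and apply Lemma 4.2(c) to $H(x)=\sqrt N\,h(\iota_Nx/\sqrt N)$. We get a projection with $Py_j\le_F M\sqrt N\,u$ at every point of the $N$th obstruction. This is impossible for $N\ge M^2$. ∎

The finite dimensional constraint just constructed is discontinuous. For semialgebraic cones we now build a continuous one.

Suppose $S$ is semialgebraic. The least $c\ge0$ such that $y\le_S cv+u$ for all $y\in L$ with $|y|\le r$ is a semialgebraic function of $r$. By (4.1) it is $o(r)$ as $r\downarrow0$. A semialgebraic function either vanishes for small $r>0$ or is asymptotic to a multiple of a power of $r$; see van den Dries and Miller (1996). So there are $\alpha,\delta_0\in(0,1)$ such that
$$
y\le_S|y|^{1+\alpha}v+u\qquad(y\in L,\ |y|\le\delta_0).\tag{4.3}
$$

In the next lemma, $x=(y,t,\eta)$ ranges over
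$$
\Delta=\{(y,t,\eta)\in L\times\mathbb R\times\mathbb R^2:\ |y|\le1,\ |t|\le1,\ |\eta|\le1\}.
$$

**LEMMA 4.3.** *Assume (4.3). Let $y_1,\dots,y_m\in B$, and put*
$$
k=\max\{1,|y_1|,\dots,|y_m|\},\qquad \Sigma=\operatorname{conv}\{0,(y_1,1),\dots,(y_m,1)\}.
$$
*There are $r,\beta\in(0,1)$ with the following property. Let $\ell$ be any affine function with $\ell\ge1$ on the unit disc, and put*
$$
D=\{x\in\Delta:\ \operatorname{dist}((ky,t),\Sigma)\le r\ell(\eta)\},
$$
$$
\psi(x)=|Qy|^{1+\beta}+t_+^{1+\beta},\qquad V(x)=ky-(2\ell(\eta)+1)u-3\psi(x)v.
$$
*Then*
$$
-V\ge_S u+\psi v\quad\text{on }D,\tag{4.4}
$$
*and for all sufficiently small $\theta>0$ the map*
$$
G(x,\rho)=\kappa(\rho)V(x)+4\psi(x)v+|x|^2u,\qquad \kappa(\rho)=1-(1+\rho)^{-\theta^2},
$$
*is $S$-convex on the convex set $D\times[0,\infty)$.*

**PROOF.** Choose $r$ so that $\delta=(4k+1)r$ satisfies $\delta\le\delta_0$ and $k^2\delta^{\alpha/2}\le1$. Then choose $\beta\in(0,\alpha/2]$ with $(3r)^\beta\ge\frac56$.

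Inequality (4.4) says that $ky\le_S2\ell u+2\psi v$. For $x\in D$ write
$$
(ky,t)=\tau(\bar y,1)+(y',t'),\qquad \bar y\in\operatorname{conv}\{y_j\},\quad0\le\tau\le1,\quad|(y',t')|\le r\ell.
$$
If $\tau\ge4r\ell$, then $t\ge\frac34\tau\ge3r$, and
$$
ky\le_S\tfrac54\tau v\le_S\tfrac53tv\le_S2t^{1+\beta}v.
$$
If $\tau\le4r\ell$, then $z=ky/\ell$ has $|z|\le\delta$. By (2.1) and (4.3), $z\le_S2u+|Qz|^{1+\alpha}v$. Moreover
$$
\ell|Qz|^{1+\alpha}\le k^2\delta^{\alpha/2}|Qy|^{1+\beta}\le\psi.
$$
So (4.4) holds in both cases.

Now restrict $G$ to a segment, with dots denoting derivatives along it. The restriction is $C^1$, and is $C^2$ except at no more than two points. It suffices to show that $\ddot G\in S$ elsewhere.

Direct calculation gives $0\le\kappa\le1$ and $(\kappa')^2\le-\theta^2\kappa''$. Put
$$
a=\sqrt{-\ddot\kappa},\qquad b=\tfrac12(a^2+|\dot x|^2),\qquad c=a^2\psi+\ddot\psi,
$$
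so that $|\dot\kappa|\le\theta a$ and $a|\dot x|\le b$. By (4.4),
$$
\ddot G=-a^2V+2\dot\kappa\dot V+(4-3\kappa)\ddot\psi\,v+2|\dot x|^2u\ \ge_S\ 2bu+cv+2\dot\kappa\dot V.\tag{4.5}
$$
If $a=0$ we are done, so suppose $a>0$.

Let $q$ be an affine vector function and $\chi=|q|^{1+\beta}$. Where $q\ne0$ we have $|\dot\chi|\le2|q|^\beta|\dot q|$ and
$$
a^2\chi+\ddot\chi\ge\beta\big(a^2|q|^{1+\beta}+|q|^{\beta-1}|\dot q|^2\big).
$$
Apply the arithmetic–geometric mean inequality, first with equal weights and then with weights $(1-\beta)/2$ and $(1+\beta)/2$. The right side is at least $\beta a|\dot\chi|$, and also at least $\beta a^{1-\beta}|\dot q|^{1+\beta}$. Using this for the two terms of $\psi$, and ignoring a term which vanishes locally, we get
$$
c\ge\beta a|\dot\psi|,\qquad c\ge\beta a^{1-\beta}|Q\dot y|^{1+\beta}.\tag{4.6}
$$

Write $2\dot\kappa\dot V=e+z-6\dot\kappa\dot\psi\,v$, where now $z=2k\dot\kappa\,Q\dot y$ and $e\in E$. Here $|e|\le K\theta b$, with $K$ independent of $\theta$ and of the segment. For small $\theta$ we therefore have
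$$
-e\le_F bu,\qquad 6|\dot\kappa\dot\psi|\le\frac{6\theta}{\beta}c\le\frac c2,\qquad |z|\le2k\theta a|Q\dot y|\le\delta_0b.
$$
Applying (4.3) to $-z/b$ gives $-z\le_S bu+|z|^{1+\beta}b^{-\beta}v$. Since $b\ge a^2/2$, (4.6) shows that for small $\theta$
$$
|z|^{1+\beta}b^{-\beta}\le4k\theta\,a^{1-\beta}|Q\dot y|^{1+\beta}\le\frac c2 .
$$
Adding these estimates shows that the right side of (4.5) lies in $S$. ∎

**THEOREM 4.2.** *Suppose $S$ is semialgebraic, or more generally that (4.3) holds. Then $F$ is projectionally exposed if and only if, for every $F$-program with $\dim X\le\dim Y+3$, $\Omega$ compact and $g$ continuous on $\Omega$, the constraint has a continuous extension to $\Omega$.*

**PROOF.** If $F$ is projectionally exposed, take $h=Pg$ as before. Suppose it is not, and put $\eta_N=(\cos\frac1N,\sin\frac1N)$. We apply Lemma 4.3 for $N=1,2,\dots$, marking its objects with the index $N$.

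At stage $N$, let $C_N=\sum_{i<N}\max_\Delta(2\ell_i+1)$, and take an obstruction of level
$$
2^{N+1}(N+C_N+8).\tag{4.7}
$$
This determines $k_N,r_N,\beta_N$. Let $\ell_N(\eta)=1+R(1-\langle\eta,\eta_N\rangle)$, with $R$ so large that $r_N\ell_N(\eta_i)\ge k_N+1$ for all $i\ne N$. Choose $\theta_N$ small enough for Lemma 4.3, and so that
$$
\theta_N^2\Big(1+\sum_{i<N}\rho_i\Big)\max_\Delta\big(k_N+|V_N|+2\ell_N+1\big)\le1.\tag{4.8}
$$
Finally define $\rho_N$ by $\kappa_N(\rho_N)=\frac12$.

Let $D=\bigcap_ND_N$ and $\Omega=\{(\sigma x,\sigma):x\in D,\ 0\le\sigma\le1\}$. This compact convex set lies in a space of dimension $\dim L+4\le\dim Y+3$. Put $g(0)=0$ and
$$
g(\sigma x,\sigma)=\sigma\Big(\sum_N2^{-N}G_N\big(x,\tfrac{1-\sigma}{\sigma}\big)-4u\Big)\qquad(\sigma>0).
$$
Each $\sigma G_N(x,(1-\sigma)/\sigma)$ is $S$-convex in $(\sigma x,\sigma)$, being a restriction of the perspective of $G_N$. It tends to zero as $\sigma\to0$, since $G_N$ is bounded. As $\kappa_N(\rho)\le\theta_N^2\rho$, (4.8) bounds these maps uniformly in $N$. So $g$ is continuous and $S$-convex on $\Omega$.

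Let $\sigma>0$. If $y\in E$ and $t\le0$, then every $\psi_N$ vanishes and (4.4) gives $g\le_F-\sigma u$. At any other point with $\sigma>0$, we have $\phi g>0$ for non-zero $\phi\in J$, so the point is infeasible. Hence $S^f=F$.

Suppose $h$ is a continuous extension to $\Omega$, and let $M=\max|h|$. Since $h(0)=0$, convexity gives $h(\sigma x,\sigma)\le_F\sigma Mu$. Fix $N\ge M$, let $\sigma=1/(1+\rho_N)$, and put
$$
H(y,t)=\sigma^{-1}h\big(\sigma(y,t,\eta_N),\sigma\big)\le_F Mu.
$$
By the choice of the $\ell_i$, the sets $D_i$ with $i\ne N$ contain every point of $\Delta$ with $\eta=\eta_N$. So the domain of $H$ contains a neighbourhood of $0$. It also contains the points $(y_j/k_N,1)$, where $(y_j)$ is the $N$th obstruction.

For small $y\in E$ and small $t\le0$,
$$
H(y,t)=\gamma y+(|y|^2+t^2-C)u,
$$
where
$$
\gamma=\sum_i2^{-i}\kappa_i(\rho_N)k_i\ge2^{-N-1}k_N,\qquad
C=3+\sum_i2^{-i}\kappa_i(\rho_N)\big(2\ell_i(\eta_N)+1\big)\le C_N+5.
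$$
The last bound uses $\ell_N(\eta_N)=1$, and (4.8) for $i>N$.

Apply Proposition 2.1 at $(0,-\delta)$, with $\delta\in(0,1)$ small. It gives a projection $P$ of $L$ such that
$$
\gamma Py-(\delta^2+2\delta t+C)u\le_F H(y,t)
$$
throughout the domain of $H$. At $(y_j/k_N,1)$ this yields $Py_j\le_F2^{N+1}(M+C_N+8)u$ for every $j$, contrary to (4.7). ∎

**REMARK 4.1.** (i) Projectional exposure, and the condition now called niceness, originate in Borwein and Wolkowicz (1981b), where they are used in regularizing (P). The easy implications in Theorems 3.1, 4.1 and 4.2, which replace $\lambda g$ by $\mu g$ and $g$ by $Pg$, follow their ideas. We have not found the converses, or Theorem 3.2, in the literature. Obtaining a linear projection by differentiating a nonlinear map is a familiar idea in Banach space theory; compare Lindenstrauss (1964).

(ii) Projectionally exposed faces are amenable, and amenable faces are nice (Lourenço (2021)). A cone with all faces nice is facially exposed (Pataki (2013)). Counterexamples to the reverse implications are due to Lourenço, Roshchina and Saunderson (2025, 2022) and Roshchina (2014), respectively. Our three extension properties are therefore distinct. In particular, the five dimensional cone of Lourenço, Roshchina and Saunderson (2025) permits every one point extension, although some constraint over it has no extension to $\Omega$.

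**REMARK 4.2.** Two restricted forms of the question are not settled here. We do not know whether (4.3) can be dropped from Theorem 4.2. Nor do we know whether, for amenable $F$ and $g$ finite on $\mathbb R^n$, the bounded set $W$ in Theorem 3.2(iii) can be replaced by $\mathbb R^n$.

## References

J.-P. Aubin and H. Frankowska (1990), *Set-valued analysis* (Birkhäuser, Boston).

J. M. Borwein and H. Wolkowicz (1981a), 'Facial reduction for a cone-convex programming problem', *J. Austral. Math. Soc. Ser. A* **30**, 369–380.

J. M. Borwein and H. Wolkowicz (1981b), 'Regularizing the abstract convex program', *J. Math. Anal. Appl.* **83**, 495–530.

L. van den Dries and C. Miller (1996), 'Geometric categories and o-minimal structures', *Duke Math. J.* **84**, 497–540.

J. Lindenstrauss (1964), 'On nonlinear projections in Banach spaces', *Michigan Math. J.* **11**, 263–287.

B. F. Lourenço (2021), 'Amenable cones: error bounds without constraint qualifications', *Math. Program.* **186**, 1–48.

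B. F. Lourenço, V. Roshchina and J. Saunderson (2022), 'Amenable cones are particularly nice', *SIAM J. Optim.* **32**, 2347–2375.

B. F. Lourenço, V. Roshchina and J. Saunderson (2025), 'Inner approximations of convex sets and intersections of projectionally exposed cones', arXiv:2501.12717.

H. Massam (1979), 'Optimality conditions for a cone-convex programming problem', *J. Austral. Math. Soc. Ser. A* **27**, 141–162.

I. Namioka (1957), *Partially ordered linear topological spaces*, Mem. Amer. Math. Soc. **24**.

G. Pataki (2013), 'On the connection of facially exposed and nice cones', *J. Math. Anal. Appl.* **400**, 211–221.

V. Roshchina (2014), 'Facially exposed cones are not always nice', *SIAM J. Optim.* **24**, 257–268.

R. Schneider (2014), *Convex bodies: the Brunn–Minkowski theory*, 2nd ed. (Cambridge University Press).

L. Veselý and L. Zajíček (2010), 'On extensions of d.c. functions and convex functions', *J. Convex Anal.* **17**; arXiv:0810.1433.

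M. Yan (2014), 'Extension of convex function', *J. Convex Anal.* **21**; arXiv:1207.0944.

J. Zowe (1974), 'Subdifferentiability of convex functions with values in an ordered vector space', *Math. Scand.* **34**, 69–83.
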